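# Optimal Rates of Deterministic Three-Operator Splitting When Each Operator Is Wrong a Fraction of the Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inexact three-operator splitting is known to converge when the errors in its two resolvents and its cocoercive operator are summable. We instead allow these three evaluations to be arbitrarily wrong, without warning, in fractions $p_A,p_B,p_C$ of every initial segment of the iterations. For every fixed triple of fractions, we determine up to constant factors the smallest fixed-point residual that can be guaranteed after $N$ iterations in an infinite-dimensional Hilbert space. The methods considered are deterministic, know the problem parameters, and evaluate each operator at most once per iteration. The remaining errors are at most $D/N^3$, where $D$ bounds the initial distance to a fixed point. If some fraction is at least $1/2$, the guaranteed residual does not tend to zero. Otherwise the optimal rate is one of
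$$N^{-1},\quad N^{-2/3},\quad N^{-1/2},\quad (\log N)^{-2},\quad \Big(\frac{\log\log N}{\log N}\Big)^2,\quad (\log N)^{-1},$$
according to the positions of $p_A+p_B$ and $p_A+p_B+p_C$ relative to $1/2$. The lower bounds already hold for convex minimization problems.

**Keywords:** inexact three-operator splitting; adversarial errors; Halpern iteration; oracle complexity

**AMS Subject Classification:** 47H05; 47H09; 65K15; 68Q25; 90C25

## 1. Introduction

Splitting algorithms solve a structured monotone inclusion by treating its parts one at a time. Let $H$ be a real Hilbert space, let $A$ and $B$ be maximally monotone operators on $H$, and let $C:H\to H$ be $\beta$-cocoercive. For the problem
$$0\in Ax+Bx+Cx,\tag{1}$$
Davis and Yin [1] introduced the operator
$$T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}).\tag{2}$$
It is nonexpansive for $0<\gamma\le2\beta$, and $J_{\gamma B}$ maps its fixed points onto the solutions of (1). The choices $B=0$ and $C=0$ give forward-backward and Douglas-Rachford splitting [2]. The main application is
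$$\min_{x\in H}\ f(x)+g_1(x)+g_2(x),\tag{3}$$
with all three functions convex, $A=\partial g_1$, $B=\partial g_2$ and $C=\nabla f$.

In practice the three operators are evaluated with errors. Following Rockafellar [3] and Eckstein and Bertsekas [4], Zong, Tang and Cho [5] attached a separate error sequence to each of $J_{\gamma A}$, $J_{\gamma B}$ and $C$. They proved weak convergence when all three sequences are summable, and left the rate of the fixed-point residual for future work.

Rates for inexact fixed-point iterations are known under weighted summability conditions [6,7]. In particular, such conditions preserve the $O(1/N)$ rate of Halpern's iteration [8,9], which is optimal with exact evaluations [10]. Relative errors are treated in [11], and uniformly small errors in [12]. All of these results require control of the size of the errors. An inner solver that fails silently on a positive fraction of its calls provides no such control.

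Large errors have been studied for linear systems when part of the computation is reliable [13], and for subgradient and online methods [14,15]. They are also classical in searching with lies [16] and in interactive coding [17,18]. The closest model known to us is that of Braverman and Efremenko [19], who give each of two communicating parties its own error rate. Their parties can encode their messages, whereas a resolvent can only be evaluated.

This paper determines how fast (1) can be solved when each operator has its own failure rate. Suppose that, for every $k$, operator $i$ is arbitrarily wrong in at most $\lceil p_ik\rceil$ of the first $k$ iterations. Put
$$q=p_A+p_B,\qquad s=p_A+p_B+p_C,$$
and define $\rho_N(p)$ by the following table. In cases (i)–(vi), every $p_i$ is less than $1/2$.

| Case | Condition | $\rho_N(p)$ |
|---|---|---|
| (i) | $s<1/2$ | $N^{-1}$ |
| (ii) | $q<1/2=s$ | $N^{-2/3}$ |
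| (iii) | $q=1/2=s$ | $N^{-1/2}$ |
| (iv) | $q<1/2<s$ | $(\log N)^{-2}$ |
| (v) | $q=1/2<s$ | $(\log\log N/\log N)^2$ |
| (vi) | $q>1/2$ | $(\log N)^{-1}$ |
| (vii) | some $p_i\ge1/2$ | $1$ |

We prove that the best guaranteed value of $\|z-Tz\|$ has order $D\rho_N(p)$ (Theorems 1 and 2). The statement concerns deterministic methods with known parameters and at most one call per operator per iteration. The other errors must be at most $D/N^3$, and the lower bounds assume that $H$ is infinite-dimensional.

In case (i) most iterations are entirely correct, and rolling back after each inconsistency is enough. The main content of the paper is cases (ii)–(vi), where half or more of the iterations may be wrong although each operator is right most of the time. Once $s>1/2$, every method is exponentially slower than with exact evaluations. The table also shows that errors in the resolvents can do more harm than errors in the cocoercive operator.

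The upper bounds rest on Algorithm 1, which applies to a composition of $d\le3$ nonexpansive stages, one for each operator. It combines Halpern's iteration with rewinding, an idea from interactive coding [17,18]. Its important feature is that a conflict at one operator leaves calls to the others unused. At the critical density $1/2$, almost all of these free calls are correct, and a second computation can run on them.

Section 2 fixes the model and collects three tools. Section 3 analyzes Algorithm 1 and proves the upper bounds. Section 4 proves the matching lower bounds and treats the two-operator special cases. Section 5 concludes.

---

**Algorithm 1:** Halpern iteration with stagewise rollback

**Input:** Stages $S_1,\dots,S_d$, a point $z_0$, integers $n\ge1$ and $L\ge0$, and $\eta\ge0$.

Put $h=2(n+L+1)$. Keep a list of records $(a_1,b_1),\dots,(a_\ell,b_\ell)$, initially empty. For $1\le j\le n$, write $z_j=(z_0+jb_{jd})/(j+1)$ whenever record $jd$ is present.

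While $\ell<dh$, write $\ell=jd+i-1$ with $1\le i\le d$ (stage $i$ of *sweep* $j$), and do the following.

1. Put $a=z_{\min\{j,n\}}$ if $i=1$, and $a=b_\ell$ otherwise.
2. Evaluate $S_i$ at $a$, and let $y$ be the answer.
3. If $j=0$, put $b=y$. Otherwise let $(a',b')$ be record $\ell+1-d$, and let $b$ be the projection of $y$ onto the closed ball with center $b'$ and radius $\|a-a'\|$.
4. If $\|y-b\|\le2j\eta$, append $(a,b)$. Otherwise declare a *conflict* at stage $i$, delete the last $d$ records, and leave the next $d-1$ calls *free*.

**Output:** $z_n$.

---

## 2. Preliminaries

We use standard facts about monotone operators from [20]. We write $J_A=(I+A)^{-1}$ and $R_A=2J_A-I$. For maximally monotone $A$, the map $J_A$ is firmly nonexpansive, $R_A$ is nonexpansive, and $R_{A^{-1}}=-R_A$.

Fix $0<\gamma\le2\beta$. After multiplying the operators by $\gamma$, we may assume that $\gamma=1$ and $\beta\ge1/2$, so that $I-C$ is nonexpansive. We take the starting point to be the origin. Constants in $O(\cdot)$ and $\asymp$, and constants denoted by $c$, depend only on $p$ and the normalized $\beta$.

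Throughout, $p\in[0,1]^3$, $D>0$ and
$$0\le\delta\le D/N^3.$$

**Definition 1.** (Method) A method is a deterministic procedure that runs for at most $N$ iterations and returns a point $\hat z\in H$. In each iteration it may call each of the three oracles $J_A$, $J_B$ and $C$ at most once, in any order, at points depending on all earlier answers. It knows $N,p,D,\delta,\beta$ and has no other access to the operators. We name the oracles $A$, $B$ and $C$.

**Definition 2.** (Faults and optimal residual) A call is *faulty* if its error has norm greater than $\delta$. The errors are *admissible* if, for every oracle $i$ and every $k$, at most $\lceil p_ik\rceil$ calls to $i$ in the first $k$ iterations are faulty. Define
$$\mathcal R_N(p)=\inf_{\text{methods}}\ \sup\ \|\hat z-T\hat z\|.$$
The supremum runs over all admissible errors and all triples $(A,B,C)$ for which $T$ has a fixed point of norm at most $D$.

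The first lemma separates the three operators inside $T$.

**Lemma 1.** *We have $T=S_3S_2S_1$, where the maps*
$$S_1z=(J_Bz,z-J_Bz),\qquad S_2(x,u)=(x-Cx,u),\qquad S_3(x,u)=u+J_A(x-u)$$
*are nonexpansive for the Hilbert product norm on $H^2$.*

**Proof.** The identity follows by substitution. The map $S_1$ is nonexpansive because $J_B$ is firmly nonexpansive, and $S_2$ is nonexpansive because $I-C$ is. For $S_3$, use $S_3(x,u)=\frac12(x+u)+\frac12R_A(x-u)$ and
$$\tfrac12(\|x+u\|+\|x-u\|)\le(\|x\|^2+\|u\|^2)^{1/2}.\qquad\square$$

A *vote* repeats one query and selects an answer that minimizes the radius of a ball, centered at that answer, containing more than half of the answers. This selection rule goes back to [21].

**Lemma 2.** *If more than half of the answers have error at most $\delta$, the vote has error at most $3\delta$.*

**Proof.** The minimal radius is at most $2\delta$, and the selected ball contains an answer with error at most $\delta$. $\square$

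The next lemma adapts the potential argument for Halpern's iteration [9,10]. Only the last value $y_n$ has to be close to a true value of $S$.

**Lemma 3.** *Let $S$ be an $\frac n{n+1}$-Lipschitz self-map of a Hilbert space, with fixed point $z^\circ$. Suppose that*
$$z_j=\frac{z_0+jy_{j-1}}{j+1},\qquad \|y_j-y_{j-1}\|\le\|z_j-z_{j-1}\|\qquad(1\le j\le n),$$
*and that $\|y_n-Sz_n\|\le e$. Then*
$$\|z_n-Sz_n\|\le\frac{2\|z_0-z^\circ\|}{n+1}+2e.$$

**Proof.** Assume $z_0=0$, and put $r_j=z_j-y_j$ and $V_j=j(j+1)\|r_j\|^2+2(j+1)\langle r_j,z_j\rangle$. We have
$$z_j-z_{j-1}=-\frac{z_j}{j}-r_{j-1}=-\frac{z_{j-1}+jr_{j-1}}{j+1}.$$
Pairing the first expression with $r_j$ and the second with $r_{j-1}$ gives
$$V_j-V_{j-1}=j(j+1)\big(\|y_j-y_{j-1}\|^2-\|z_j-z_{j-1}\|^2\big)\le0.$$
Since $V_0=0$, we obtain $n\|r_n\|^2+2\langle r_n,z_n\rangle\le0$. Moreover,
$$\|y_n-z^\circ\|^2\le\Big(\frac n{n+1}\|z_n-z^\circ\|+e\Big)^2\le\|z_n-z^\circ\|^2+(n+1)e^2,$$
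so $\|r_n\|^2\le2\langle r_n,z_n-z^\circ\rangle+(n+1)e^2$. Adding the two inequalities yields
$$(n+1)\|r_n\|^2\le2\|r_n\|\|z^\circ\|+(n+1)e^2.$$
Hence $\|r_n\|\le2\|z^\circ\|/(n+1)+e$, and the claim follows. $\square$

## 3. An Inexact Three-Operator Splitting Algorithm with Rollback

We first find the cost of approximating the fixed point of a contraction that involves a given group of oracles. We then reduce (1) to such computations in two ways.

**Definition 3.** (Task) Let $G\subset\{A,B,C\}$ have $d\ge1$ elements, and put $p(G)=\sum_{i\in G}p_i$. A *$G$-task of depth $n$* consists of a point $z_0$ and an $\frac n{n+1}$-Lipschitz self-map $S=S_d\cdots S_1$, with fixed point $z^\circ$. Each stage is a nonexpansive map between Hilbert spaces. It is computed by one call to its own oracle in $G$, with at most twice the error of that call. To *solve* the task is to find $z$ with
$$\|z-Sz\|\le\frac{2\|z_0-z^\circ\|}{n+1}+72N\delta.\tag{4}$$

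We always run Algorithm 1 with $\eta=6\delta$. A vote covered by Lemma 2 can therefore replace a nonfaulty call.

The $d$ oracles take turns cyclically, with one turn each per iteration. After a conflict, the $d-1$ free calls bring the turn back to the stage at which the conflict occurred. Algorithm 1 ignores the free calls, so they may be used for another purpose.

**Lemma 4.** *Run Algorithm 1 on a $G$-task. Suppose that, for every $k$, at most $k/2+L$ calls to the oracles in $G$ are faulty in its first $k$ iterations, free calls included. Let $X_i(k)$ count the conflicts at oracle $i$ in these iterations, and let $X(k)=\sum_iX_i(k)$.*

1. *$X_i(k)$ is at most the number of faulty calls to $i$ in these iterations.*
2. *$k\le h+2X(k)$ for every iteration $k$ of the run.*
3. *Fewer than $h$ free calls are faulty during the whole run.*
4. *If the algorithm stops within $N$ iterations, it solves the task.*

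**Proof.** (1) A record $(a,b)$ of stage $i$ and sweep $j$ that comes from a nonfaulty call satisfies
$$\|b-S_ia\|\le(2j+1)\eta.\tag{5}$$
Suppose that, in step 3, neither the new call nor the call that produced $(a',b')$ is faulty. Then (5) gives $\|y-b'\|\le\|a-a'\|+2j\eta$, so there is no conflict.

Thus each conflict determines a pair of calls to one oracle, at least one of which is faulty. These pairs are disjoint, because the new answer is discarded and $(a',b')$ is deleted.

(2) A pass of the loop without conflict uses one call and increases $\ell$ by one. A pass with a conflict uses $d$ calls and decreases $\ell$ by $d$. After a pass that brings the number of conflicts to $X$, exactly $\ell+2dX$ calls have therefore elapsed. They occupy at most $h+2X$ iterations. Apply this to the pass containing the last call of iteration $k$.

(3) At the end of any pass, at most $(h+2X)/2+L$ calls have been faulty. At least $X$ of them belong to the pairs. The number of other faulty calls is therefore at most
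$$h/2+L=h-n-1.\tag{6}$$
Free calls belong to no pair.

(4) In the final list, the $h-n$ sweeps $n,\dots,h-1$ are identical. Indeed, they all start at $z_n$, and the balls in step 3 have radius zero after sweep $n$.

No surviving record belongs to a pair. By (6), each stage has a record in these sweeps that comes from a nonfaulty call. Put $y_j=b_{(j+1)d}$. Then (5) and nonexpansiveness give $\|y_n-Sz_n\|\le2dh\eta\le36N\delta$, since $h\le N$.

Chaining the ball constraints through the $d$ stages gives $\|y_j-y_{j-1}\|\le\|z_j-z_{j-1}\|$. Lemma 3 now yields (4). $\square$

In the cost estimates below, it is understood that the total number of iterations does not exceed $N$.

**Lemma 5.** *Let every $p_i$ be less than $1/2$, and suppose that $k_0$ iterations have already been used.*

1. *A vote with error at most $3\delta$ takes $O(k_0+1)$ further iterations.*
2. *If $p(G)<1/2$, a $G$-task of depth $n$ takes $O(n+k_0)$ further iterations.*
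3. *If $p(G)=1/2$, it takes $O(n(n+k_0))$ further iterations.*

**Proof.** In the next $k$ iterations, oracle $i$ has at most $p_i(k+k_0)+1$ faults. This is less than $k/2$ for some $k=O(k_0+1)$, which proves (1).

For (2) and (3), run Algorithm 1 with $L=k_0+3$. Then $h=O(n+k_0)$ and Lemma 4 applies. Parts (1) and (2) of that lemma give $k\le h+2p(G)k+2L$, which proves (2).

Now let $p(G)=1/2$. During the run, $X_i(k)\le p_ik+L$ and
$$X_i(k)\ge\frac{k-h}2-\sum_{j\in G\setminus\{i\}}X_j(k)\ge p_ik-\frac h2-L.$$
Hence
$$|X_i(k)-p_ik|\le h.\tag{7}$$

At least two oracles in $G$ have positive density, and a conflict at one oracle frees a call to each of the others. By (7), as long as the run continues, each oracle in $G$ receives $2h$ free calls in every window of $O(h)$ iterations. By Lemma 4(3), a vote on $2h$ free calls has error at most $3\delta$.

Run a second copy of Algorithm 1 on the same task, with $L=0$, and replace each of its calls by such a vote. This copy has no conflicts and needs $O(n)$ votes. One of the two copies therefore stops within $O(nh)$ iterations, and that copy solves the task. $\square$

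The next lemma explains the special role of $C$. A residual of order $m^{-2}$ needs only $O(m)$ alternations between a cocoercive operator and the rest of the problem. The proof combines linear convergence of Douglas-Rachford splitting, in the spirit of [22], with the recursive regularization of Allen-Zhu [23].

**Lemma 6.** *On a Hilbert space, let $M$ be maximally monotone and let $K$ be $\frac12$-cocoercive. Let $0\in My^*+Ky^*$, with $\|y^*\|^2+\|Ky^*\|^2\le\Delta^2$, and let $m=2^\kappa$ for an integer $\kappa\ge1$.*

*There is a procedure that requests $O(m)$ values of $J_{tM}$ and $J_{tK}$, with $\frac12\le t\le m$, and has the following properties. As long as the answers have error at most $\epsilon=\Delta/(200m^4)$, its requests have norm $O(m\Delta)$. Its output then lies within $\Delta/m^3$ of a point $y$ satisfying*
$$\operatorname{dist}(0,My+Ky)\le22\Delta/m^2.$$

**Proof.** Put $|(y,g)|_\lambda=(\|y\|^2+\lambda^2\|g\|^2)^{1/2}$. For an exact solution $y$ of any inclusion below, the corresponding capital letter denotes the pair $Y=(y,Ky)$.

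*Step 1: one regularized problem.* Let $\lambda\in[1,m]$ be an integer, let $M'=M+\lambda^{-2}(I-a)$, and let $y'$ be the zero of $M'+K$. Note that
$$J_{\lambda M'}w=J_{tM}\Big(\frac{\lambda w+a}{\lambda+1}\Big),\qquad t=\frac{\lambda^2}{\lambda+1}\in[\tfrac12,m].$$
A Douglas-Rachford step is
$$y_K=J_{\lambda K}v,\qquad y_M=J_{\lambda M'}(2y_K-v),\qquad v^+=v+y_M-y_K.$$
Put $v'=y'+\lambda Ky'$ and $g=(2y_K-v-y_M)/\lambda\in M'y_M$. Expanding the squares gives
$$\begin{aligned}\|v-v'\|^2-\|v^+-v'\|^2&=\|y_K-y_M\|^2+2\lambda\langle g+Ky',y_M-y'\rangle+2\lambda\langle Ky_K-Ky',y_K-y'\rangle\\&\ge\|y_K-y_M\|^2+\frac2\lambda\|y_M-y'\|^2+\lambda\|Ky_K-Ky'\|^2\\&\ge\frac1{3\lambda}\|v-v'\|^2.\end{aligned}$$
The last line uses $v-v'=(y_K-y_M)+(y_M-y')+\lambda(Ky_K-Ky')$. An inexact step therefore satisfies $\|v^+-v'\|\le(1-\frac1{6\lambda})\|v-v'\|+2\epsilon$.

Given a pair $(\hat y,\hat g)$ within $E$ of $Y'$ in $|\cdot|_\lambda$, start at $v=\hat y+\lambda\hat g$ and take $30\lambda$ steps. Return the computed value of $(J_{\lambda K}v,(v-J_{\lambda K}v)/\lambda)$. By firm nonexpansiveness, its distance to $Y'$ in $|\cdot|_\lambda$ is at most
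$$\sqrt2e^{-5}E+14\lambda\epsilon\le0.01E+0.07\Delta/m^3.\tag{8}$$

*Step 2: changing the regularization.* Let $M'$ be any monotone operator and let $0<\nu\le\lambda^{-2}$. Suppose that $y'$ is a zero of $M'+K$ and $y''$ is a zero of $M'+K+\nu(I-a)$. Then
$$\tfrac12\|Ky''-Ky'\|^2\le\nu\langle a-y'',y''-y'\rangle\le\tfrac\nu2\big(\|a-y'\|^2-\|y''-y'\|^2\big).$$
Consequently,
$$|Y''-Y'|_\lambda\le\|a-y'\|.\tag{9}$$

*Step 3: decreasing the regularization.* Starting from $(0,0)$, apply Step 1 successively with $a=0$ and $\lambda=1,2,4,\dots,m$. By (9), each target pair is within $\Delta$ of $Y^*$ in $|\cdot|_\lambda$.

Inductively, each input pair is within $4\Delta$ of $Y^*$ in that norm. Indeed, (8) then puts the output within $\Delta$ of the target, and hence within $4\Delta$ of $Y^*$ in $|\cdot|_{2\lambda}$. Call the last output $\hat Y_0$.

*Step 4: increasing the regularization.* Put $\lambda_j=2^{-j}m$ and
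$$M_0=M+m^{-2}I,\qquad M_{j+1}=M_j+3\lambda_j^{-2}(I-\hat y_j)\qquad(0\le j<\kappa),$$
where $\hat y_j$ is the first component of $\hat Y_j$. Then $M_j=M+\lambda_j^{-2}(I-a_j)$, with $a_0=0$ and $a_{j+1}=(a_j+3\hat y_j)/4$. Let $y_j$ be the zero of $M_j+K$. Obtain $\hat Y_{j+1}$ by applying Step 1 to $M_{j+1}$, starting from $\hat Y_j$.

If $|\hat Y_j-Y_j|_{\lambda_j}\le8^{-j}\Delta$, then (9) gives $|Y_{j+1}-Y_j|_{\lambda_{j+1}}\le8^{-j}\Delta$. Estimate (8) then gives $|\hat Y_{j+1}-Y_{j+1}|_{\lambda_{j+1}}\le8^{-j-1}\Delta$. These bounds therefore hold for all $j$. In particular,
$$\|\hat y_\kappa-y_\kappa\|\le\Delta/m^3,\qquad\|y_\kappa-\hat y_j\|\le3\cdot8^{-j}\Delta,\qquad\|y_\kappa\|\le4\Delta.$$
The vector $-m^{-2}y_\kappa-\sum_{j<\kappa}3\lambda_j^{-2}(y_\kappa-\hat y_j)$ belongs to $My_\kappa+Ky_\kappa$ and has norm at most $22\Delta/m^2$. We output $\hat y_\kappa$.

The values of $\lambda$ sum to $O(m)$. All centers have norm $O(\Delta)$, as do all target pairs in $|\cdot|_1$, and $\|v-v'\|=O(\Delta)$ throughout. This gives the bounds on the number and size of the requests. $\square$

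**Lemma 7.** *Problem (1) admits the following two reductions.*

1. *For $1\le n\le N$, one $\{A,B,C\}$-task of depth $n$, with stage order $B,C,A$, yields a residual $O(D/n)$.*
2. *Let $m\le N^{1/3}$ be a sufficiently large power of two. Two votes with error at most $3\delta$, followed by $O(m)$ tasks of depth $m^2$, yield a residual $O(D/m^2)$. Each task is a $\{C\}$-task or an $\{A,B\}$-task with stage order $A,B$.*

**Proof.** Let $z^*$ be a fixed point of $T$ with $\|z^*\|\le D$.

(1) Take $z_0=0$ and $S=\frac n{n+1}T$, factored as in Lemma 1. From
$$\|z^\circ-z^*\|\le\frac n{n+1}\|z^\circ-z^*\|+\frac D{n+1}$$
we get $\|z^\circ\|\le2D$. A solution $z$ of the task has $\|z-Sz\|=O(D/n)$, and therefore $\|z-z^\circ\|=O(D)$. Hence $\|Tz\|=O(D)$ and
$$\|z-Tz\|\le\|z-Sz\|+\frac{\|Tz\|}{n+1}=O(D/n).$$

(2) Use the votes to approximate $J_B0$ by $\bar x$ and $C\bar x$ by $\bar c$. Replace $A,B,C$ by
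$$A(\cdot+\bar x)-\bar x+\bar c,\qquad B(\cdot+\bar x)+\bar x,\qquad C(\cdot+\bar x)-\bar c.$$
This leaves $T$ unchanged, and a call to a new oracle is a shifted call to the old one. We may thus assume $\|J_B0\|\le3\delta$ and $\|C0\|\le3\delta$.

Following the monotone-plus-skew formulation of [24], define on $H^2$
$$Q(x,u)=(u,-x),\qquad M=(A\times B^{-1})+Q,\qquad K(x,u)=(Cx,0).$$
The point $y^*=(J_Bz^*,z^*-J_Bz^*)$ is a zero of $M+K$, and Lemma 6 applies with $\Delta=13D$.

We compute the requested resolvents as fixed points. For $w=(w_1,w_2)$, we have $J_{tK}w=(x,w_2)$, where $x$ is the fixed point of
$$x\mapsto\frac{t(x-Cx)+w_1}{t+1}.\tag{10}$$
Next let $Fy=Qy+(y-w)/t$. The resolvent of this affine map needs no oracle. We have $J_{tM}w=J_Fv$, where $v$ is the fixed point of
$$(I\times(-R_B))\,(R_A\times I)\,R_F.\tag{11}$$
Since $F$ is $1/t$-strongly monotone and $3$-Lipschitz, the squared Lipschitz constant of $R_F$ is at most $1-1/(4t)$. Both (10) and (11) are therefore $(1-\frac1{8m})$-Lipschitz. For $m\ge8$ they define tasks of depth $m^2$, with $R_F$ included in the stage of $A$.

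Because $J_{tK}(y^*+tKy^*)=J_{tM}(y^*-tKy^*)=y^*$, their fixed points have norm $O(mD)$ whenever $\|w\|=O(mD)$. By (4), solving one task reduces a distance $E$ from the fixed point to $16E/m+O(mN\delta)$. Since $N\delta\le D/m^6$, six successive tasks, starting at zero, give error $O(D/m^5)$. For large $m$ this meets the requirement of Lemma 6.

We obtain $(\hat x,\hat u)$ within $O(D/m^3)$ of a point $(x,u)$ for which some $(a,b)\in(M+K)(x,u)$ has norm $O(D/m^2)$. Thus $u\in B(x+b)$ and $x=J_A(x-u-Cx+a)$. For $z=x+u+b$, we have $J_Bz=x+b$ and
$$\|z-Tz\|=\big\|x+b-J_A\big(x+b-u-C(x+b)\big)\big\|\le\|a\|+2\|b\|.$$
As $I-T$ is $2$-Lipschitz, $\hat z=\hat x+\hat u$ has residual $O(D/m^2)$. $\square$

We can now prove the upper bounds.

**Theorem 1.** *Let $H$ be a real Hilbert space, let $p\in[0,1]^3$, and let $0\le\delta\le D/N^3$. For all sufficiently large $N$,*
$$\mathcal R_N(p)=O(D\rho_N(p)).$$

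**Proof.** (i) Combine Lemma 7(1) with Lemma 5(2), taking $n\asymp N$.

(ii) Run Algorithm 1 on the task of Lemma 7(1), with $n=m^2$ and $L=3$. Thus $h=O(m^2)$. If this run stops, its residual is $O(D/m^2)$. While it continues, carry out the computation of Lemma 7(2) on its free calls.

A conflict at $C$ frees a call to $A$ and then one to $B$. These two calls serve as one iteration for an $\{A,B\}$-task. A conflict at $A$ or $B$ frees a call to $C$, which serves as one iteration for a $\{C\}$-task. In the present case $p_C>0$ and $q>0$. By (7), each of these two kinds of conflict occurs at least $h$ times in every window of $O(h)$ iterations of the main run.

Fewer than $h$ free calls are faulty in total. Hence $2h$ free calls suffice for a vote. By Lemma 4, a copy of Algorithm 1 with $L=h$ solves a task of depth $m^2$ within $2(m^2+h+1)+2h=O(h)$ of its own iterations.

Each vote or task thus takes $O(h)$ iterations of the main run. Within $O(mh)=O(m^3)$ iterations, one of the two computations produces a residual $O(D/m^2)$. Take $m\asymp N^{1/3}$.

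(iii) Combine Lemma 7(1) with Lemma 5(3), taking $n\asymp\sqrt N$.

(iv) Use Lemma 7(2). Both groups $\{A,B\}$ and $\{C\}$ have density below $1/2$. By Lemma 5, each vote or task multiplies $k_0+m^2$ by at most a constant, where $k_0$ is the elapsed time. The total time is $2^{O(m)}$, so we can take $m\asymp\log N$.

(v) Use Lemma 7(2) again. By Lemma 5, each vote or task now multiplies $k_0+m^2$ by $O(m^2)$. The total time is $m^{O(m)}$, so we can take $m\asymp\log N/\log\log N$.

(vi) Solve the task of Lemma 7(1) by Algorithm 1 with $L=0$, replacing every call by a vote from Lemma 5(1). There are no conflicts, and the $O(n)$ votes take $2^{O(n)}$ iterations. Take $n\asymp\log N$.

(vii) The origin has residual at most $2D$. $\square$

## 4. Optimality of the Rates

The lower bounds use a resisting oracle [21] and a chain of constraints divided among the operators, as in [25]. The additional ingredient is a hidden sign that occurs twice in the same operator. It lets that operator block all progress during an interval while being wrong at most half of the time.

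**Definition 4.** (Schedule) A schedule consists of an integer $k_0\ge1$ and $P\ge0$ consecutive real intervals $(t',t'']$, called *phases*, which start at $k_0$ and cover $(k_0,N]$. Each phase is assigned to an oracle, and adjacent phases have different oracles. Let $\Lambda_i(t)$ be the total length of the phases of $i$ up to time $t$. The schedule is *affordable* if every phase $(t',t'']$, with oracle $i$, satisfies
$$\Lambda_i(t'')+P\le2p_it'.\tag{12}$$

**Lemma 8.** *Let $H$ be infinite-dimensional. If there is an affordable schedule with $P$ phases, of which $P_C$ belong to $C$, then*
$$\mathcal R_N(p)\ge\frac{cD}{k_0+P+P_C^2}.$$

**Proof.** *Step 1: the operators.* Put $m=3k_0+3P+1$. We use links $0,\dots,m$, each with a type and an owner, arranged as follows.

- The first $3k_0$ links are equalities, owned alternately by $A$ and $B$.
- A phase of oracle $i$ contributes three links: an equality owned by $i$, an equality owned by some $i'\in\{A,B\}\setminus\{i\}$, and an inequality owned by $i$.
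- The last two links are equalities, owned by $A$ and $B$.

Choose the initial and final alternations so that adjacent links always have different owners. Oracle $C$ owns $m_C=2P_C$ links.

Let $u_0,\dots,u_m$ be orthonormal vectors, to be chosen later. Link $j$ involves $u_{j-1}$ and $u_j$, except that link $0$ involves only $u_0$. Give $u_j$ the weight $w_j=\sqrt{(m+1)/(2m_C)}$ if it belongs to a link of $C$, and the weight $w_j=1$ otherwise. Then $w_j\ge1$ and $\sum_jw_j^2\le2(m+1)$. Put
$$a=\frac D{\sqrt{2(m+1)}},\qquad\xi_{-1}(x)=a,\qquad\xi_j(x)=\frac{\langle x,u_j\rangle}{w_j},\qquad\phi_j=\xi_{j-1}-\xi_j.$$
Link $j$ is the constraint $\phi_j=0$ or $\phi_j\le0$, according to its type.

Let $\Omega_i$ be the set defined by the links of $i$, and let $\Pi_i$ be the projection onto it. Let $A$ and $B$ be the normal cone operators of $\Omega_A$ and $\Omega_B$, and let $C=\beta^{-1}(I-\Pi_C)$. The point $a\sum_jw_ju_j$ lies in all three sets. It is therefore a fixed point of $T$, and its norm is at most $D$.

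Write $\nu_j=\nabla\phi_j$. The normals belonging to one owner are mutually orthogonal, so
$$x-\Pi_ix=\sum_{j\text{ owned by }i}\frac{\psi_j(x)}{\|\nu_j\|^2}\,\nu_j,\tag{13}$$
where $\psi_j=\phi_j$ for an equality and $\psi_j=\max\{\phi_j,0\}$ for an inequality.

*Step 2: the answers.* Fix a method. By adding unused calls, we may assume that it makes exactly three calls in each of $N$ iterations. We choose the vectors $u_j$ during its run. Each new vector is taken orthogonal to the earlier vectors and to all queries made so far. A link $j\ge1$ contributes nothing to (13) when both of its vectors are orthogonal to the query.

During the first $k_0$ iterations, choose $u_j$ on receiving query number $j+1$. The links beyond $j$ will contribute nothing at this query. The true answer is thus already determined, and we return it.

Now consider a phase of oracle $i$, with links $j,j+1,j+2$. At its start, $u_0,\dots,u_{j-1}$ have been chosen. Choose two new vectors $v,v'$. We shall set
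$$u_j=\varepsilon v,\qquad u_{j+1}=\varepsilon v',$$
but postpone the choice of $\varepsilon\in\{-1,1\}$ and of $u_{j+2}$ until the phase ends.

Link $j+1$ defines the same hyperplane for both signs, and the links beyond $j+2$ contribute nothing during the phase. Hence the two oracles other than $i$ can answer exactly.

For a query $x$ to oracle $i$, choose a sign $\sigma$ with $\sigma\langle x,v'\rangle\le0$. Return the answer that would be exact if $\varepsilon=\sigma$. For that sign, $\xi_{j+1}(x)\le0=\xi_{j+2}(x)$, so link $j+2$ contributes nothing. This answer therefore does not depend on $u_{j+2}$.

At the end of the phase, let $\varepsilon$ be a most frequent value of $\sigma$, and choose $u_{j+2}$. At most half of the answers of $i$ in this phase are wrong.

An interval contains at most one more integer than its length. By (12), the number of faults of $i$ up to the end of its phase $(t',t'']$ is at most $p_it'$. Thus the errors are admissible.

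Finally, choose $u_{m-1}$ and $u_m$ after the method has returned $\hat z$, and make them orthogonal to $\hat z$ as well.

*Step 3: the residual.* Put
$$x_B=\Pi_B\hat z,\qquad y=2x_B-\hat z-Cx_B,\qquad x_A=\Pi_Ay,\qquad r=\hat z-T\hat z=x_B-x_A.$$
Since $\xi_{m-1}(\hat z)=\xi_m(\hat z)=0$, formula (13) gives $\xi_m(x_B)=0$. Therefore
$$\sum_{j=0}^m\phi_j(x_B)=a.\tag{14}$$

The links of $B$ contribute at most zero to this sum. A link of $A$ has $\phi_j(x_A)\le0$, and hence $\phi_j(x_B)\le\langle r,\nu_j\rangle$. These links involve disjoint sets of vectors, so together they contribute at most $\sqrt{m+1}\,\|r\|$.

For the links of $C$, use (13) to write
$$r=(\hat z-x_B)+Cx_B+(y-x_A)=\sum_j\mu_j\nu_j.$$
Taking the inner product with $\sum_{l\ge j}w_lu_l$ gives $|\mu_j|\le\sqrt{2(m+1)}\,\|r\|$. If $C$ owns link $j$, then
$$\phi_j(x_B)\le\psi_j(x_B)=\beta\mu_j\|\nu_j\|^2=\frac{4\beta m_C}{m+1}\,\mu_j.$$
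Substitute these estimates in (14) and multiply by $\sqrt{2(m+1)}$. The result is
$$D\le\big(\sqrt2(m+1)+8\beta m_C^2\big)\|r\|,$$
which proves the lemma. $\square$

**Theorem 2.** *Let $H$ be an infinite-dimensional real Hilbert space, let $p\in[0,1]^3$, and let $0\le\delta\le D/N^3$. For all sufficiently large $N$,*
$$\mathcal R_N(p)\asymp D\rho_N(p).$$
*The lower bound remains valid for problems of the form (3), with all nonfaulty calls exact, even if the method may choose the stepsize of each resolvent call.*

**Proof.** Theorem 1 gives the upper bound. For cases (i)–(vi), we construct schedules and apply Lemma 8.

A *cycle* for a group $G$ is an interval divided into one phase for each $i\in G$, in a fixed order, with lengths proportional to $p_i$. Every group used below has at least two members, all of positive density.

(i) Take $k_0=N$ and $P=0$.

(ii) and (iii). Let $G=\{i:p_i>0\}$, so that $p(G)=1/2$. Use $\lceil N/\tau\rceil$ cycles of length $\tau\le N$. A phase of $i$ in cycle $j\ge0$ has
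$$t'\ge k_0+j\tau,\qquad\Lambda_i(t'')=2p_i(j+1)\tau.$$
Thus (12) holds for some $k_0=O(\tau+N/\tau)$, and $P=O(N/\tau)$.

In case (iii), $P_C=0$, and $\tau=N^{1/2}$ gives the bound $cDN^{-1/2}$. In case (ii), take $\tau=N^{2/3}$. Then $k_0+P+P_C^2=O(N^{2/3})$.

(iv) and (vi). Take $G=\{i:p_i>0\}$ in case (iv), and $G=\{A,B\}$ in case (vi). Put $\theta=2p(G)>1$, and use the cycles $(k_0\theta^j,k_0\theta^{j+1}]$ for $0\le j<\lceil\log_\theta N\rceil$. A phase of $i$ in cycle $j$ satisfies
$$\Lambda_i(t'')=\frac{p_i}{p(G)}(k_0\theta^{j+1}-k_0)\le2p_it'-\frac{p_ik_0}{p(G)}.$$
Since $P=O(\log N)$, condition (12) holds for some $k_0=O(\log N)$. This gives $cD/(\log N)^2$ in case (iv). In case (vi), $P_C=0$, and it gives $cD/\log N$.

(v) Put $g=\lceil\sqrt{\log N}\,\rceil\ge2$ and $t_j=k_0g^j$. Use the periods $(t_j,t_{j+1}]$ for $0\le j<\lceil\log_gN\rceil$. Begin period $j$ with a phase of $C$ of length $p_Ct_j$. Divide the rest of the period into $\lceil g/p_C\rceil$ equal cycles for $\{A,B\}$.

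At the end of that phase of $C$,
$$\Lambda_C=p_C(t_0+\dots+t_j)\le2p_Ct_j-p_Ck_0.$$
Each cycle in the period is no longer than that phase. Hence, at the end of a cycle starting at time $t$, the total time spent in cycles is at most $t-k_0$. Since $q=1/2$, this gives $\Lambda_i\le2p_i(t-k_0)$ for $i\in\{A,B\}$.

Condition (12) therefore holds for some $k_0=O(P)$. Here
$$P=O((\log N)^{3/2}),\qquad P_C=O(\log N/\log\log N),$$
and Lemma 8 gives the required bound.

(vii) Let $p_i\ge1/2$ and fix a unit vector $u$. Define the operators from sets as in Lemma 8, with $\Omega_i=\{Du\}$ or $\Omega_i=\{-Du\}$, and with the other two sets equal to $H$. Let oracle $i$ answer alternately for the two choices. These answers are admissible for both problems. For one of the two, the output has residual at least $D\min\{1,1/\beta\}$.

In all these examples, $A$ and $B$ are subdifferentials of indicator functions, and $C$ is the gradient of $\operatorname{dist}^2(\cdot,\Omega_C)/(2\beta)$. The resolvents are projections and do not depend on the stepsize. This proves the last assertion. $\square$

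For $C=0$, the operator $T$ is the Douglas-Rachford operator.

**Corollary 1.** *In the setting of Theorem 2, restrict the problems to $C=0$, and let $p_C=0$ and $p_A,p_B<1/2$. The optimal residual has order*
$$\frac DN,\qquad\frac D{\sqrt N},\qquad\frac D{\log N},$$
*according as $p_A+p_B$ is less than, equal to, or greater than $1/2$.*

**Proof.** These are cases (i), (iii) and (vi). Their schedules have no phase of $C$, so their examples have $C=0$. $\square$

For $B=0$, the operator $T$ is the forward-backward operator.

**Corollary 2.** *In the setting of Theorem 2, restrict the problems to $B=0$, and let $p_B=0$ and $p_A,p_C<1/2$. The optimal residual is*
$$O(D/N),\qquad O(D/N^{2/3}),\qquad O(D/(\log N)^2),$$
*according as $p_A+p_C$ is less than, equal to, or greater than $1/2$. The third bound is sharp.*

**Proof.** The upper bounds follow from Theorem 1. For the lower bound, use the schedule of case (iv), with $k_0$ even and the first phase assigned to $A$. In Lemma 8, let all links be owned alternately by $A$ and $C$, starting with $A$. Each phase of $i$ still has three links with owners $i,i',i$. The proof applies with $m_C$ equal to the number of links of $C$, and now $m_C\le m=O(\log N)$. $\square$

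**Remark 1.** Suppose that the three operators have a common density $p_0$. The optimal rate is $N^{-1}$ for $p_0<1/6$ and $N^{-2/3}$ at $p_0=1/6$. It is $(\log N)^{-2}$ for $1/6<p_0<1/4$, then $(\log\log N/\log N)^2$ at $p_0=1/4$, and $(\log N)^{-1}$ for $1/4<p_0<1/2$. In the last range, no method improves in order on Halpern's iteration with a vote for every evaluation.

**Remark 2.** Our error condition neither implies nor follows from the summability condition of [5]. For convergence without a rate, the two are easily combined. Suppose that each error sequence is summable outside a set of upper density less than $1/2$. Replace evaluation number $j$ in the algorithm of [5] by a vote over $j!$ iterations. For large $j$, most of these calls lie outside the exceptional set. By Lemma 2, the error of the vote is at most three times the sum of their errors. The errors of the votes are therefore summable, and the weak convergence theorem of [5] applies.

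## 5. Conclusions

For every fixed triple of fault densities, we have determined the optimal order of the fixed-point residual in three-operator splitting. The result concerns deterministic methods in infinite dimension, with at most one call per operator per iteration and nonfaulty errors at most $D/N^3$. The guaranteed residual tends to zero exactly when each density is below $1/2$. It does so at a polynomial rate exactly when, in addition, the densities sum to at most $1/2$.

The methods constructed here use the densities and the horizon, and may store $O(N)$ vectors. We have not determined the rates for randomized methods, for bounded memory, or for the model in which each oracle's faults are counted against its own number of calls.
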